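# FIDELITY IS NOT FREE: WHAT IT COSTS A CELL-LEVEL AUDIT TO OUTPERFORM A SAME-LABEL PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can an error auditor that combines a synthetic corruption with labelled errors outperform a prior fitted on those labels? We study auditors that score the $k$ cells of a known pool from $n$ labelled errors, and call a rule's worst-case expected AUC loss to the prior its *price*. On every finite pool, a rule of price zero gains nothing over the count-to-mass prior. We then determine how small the price can be. Let $k$ grow with $n/k$ fixed and finitely many relative cell sizes and corruption ratios, and take the worst case over exchangeable errors. Every bounded, convergent, nondegenerate target has an explicit exponent $J$. One rule of price at most $e^{-bk}$ attains the largest possible limiting gain on all targets with $J>b$. No rule of that price has a positive limiting gain when $J<b$, even if the corruption equals the error law. Gains are averaged over relabellings of cells with equal size and ratio. For equal cell sizes and an exact corruption, $J$ is a Poisson mutual information fixed by $n/k$ and the corruption's testing region. It is then also the sharp exponent for vanishing audit regret when the worst case ranges only over i.i.d. errors.

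## 1 INTRODUCTION

A contrastive auditor ranks items by their resemblance to a synthetic corruption. Anonymous (2027) proves that the corruption's hardness cannot certify this ranking, whereas fidelity to the real errors suffices. Labelled errors offer a way to check or improve fidelity. They also support a simpler auditor, the *same-label prior*, which ranks groups of items by their observed error frequency. That paper's label-informed correction did not beat such priors, and its conclusion leaves open whether a corruption rule can.

Winning on one target is easy: if the corruption happens to equal the error law, it suffices to trust it. The auditor does not know that this has happened. We therefore ask how much a rule must risk on other targets in order to profit from a useful corruption. For scores defined on the prior's cells, in the many-cell limit of §3.1, we find the exact exponential rate.

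**Significance of the price.** The comparison gives the prior all $n$ labels. A rule is thus charged for any labels it holds out, and for any bias caused by choosing and fitting its ranking on the same data. A small price means that the rule can replace the prior without an assumption about the corruption.

**Contributions.**

- **No improvement is free (§3.1).** On every finite pool and at every sample size, the gain over the count-to-mass prior is at most an explicit multiple of the price (Proposition 1).
- **The price has an exact exponent (§3.3).** With $n$ proportional to $k$, finitely many cell classes and exchangeable worst-case errors, the attainable limiting gain on a regular target drops from its maximum to zero as $b$ crosses $J$. A single randomized rule matches the lower bound on all regular targets (Theorem 1).
- **Hardness sets the price of a faithful audit (§3.4).** For equal cell masses and an exact corruption, the exponent depends only on $n/k$ and the testing region. The lower bound for vanishing regret then needs only i.i.d. errors with the same prevalence and hardness (Theorem 2).

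## 2 RELATED WORK

**Audit identification.** The finite-label bound of Anonymous (2027, Result 1g) concerns regret to the oracle on two items. It does not compare an auditor with a prior fitted on the same data. We use that paper's mixture identity for AUC and its observation that permutations of a uniform pool preserve testing regions. The formula for the maximum cell-level AUC appears in Chen et al. (2021).

**Empirical Bayes with side information.** A corruption acts as a covariate in a compound ranking problem (Gu & Koenker, 2023). For Gaussian means under squared error, covariates can be used at price zero (Ignatiadis & Wager, 2019, Theorem 6). Proposition 1 excludes the analogue here. For compound selection, Chen et al. (2025) maximize a nearly unbiased welfare estimate. Their regret bound, $\tilde O(k^{-1/2})$ under weak assumptions, also bounds the loss to any baseline in their class. We treat a ranking loss and bound the loss to the baseline directly, obtaining an exponential rate and its optimal exponent.

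**Protecting a baseline.** Limiting worst-case risk while exploiting prior beliefs goes back to Hodges & Lehmann (1952). Online learners can nearly eliminate regret to one fixed comparator (Even-Dar et al., 2008; Kapralov & Panigrahy, 2011). From the latter work we take the idea of a confidence that grows exponentially with the evidence. Our comparator is itself fitted to the sample, with one parameter per cell.

**Inherited tools.** We use the formula of Good (1953) and Robbins (1956), the leave-one-out reduction of Haussler et al. (1994), and the optimality of ranking by counts under symmetry (Eaton, 1967). The lower bounds use the change of measure familiar from testing exponents (Hoeffding, 1965). The main new step is Lemma 5, which shows that the testing exponent remains attainable despite selection bias.

## 3 WHAT IT COSTS TO OUTPERFORM THE PRIOR

### 3.1 GAIN AND PRICE

**Rules.** The pool $P$, corruption $Q$ and error law $E$ are distributions on $k$ cells. The auditor knows $P>0$ and $Q$. For a score $s$ on the cells, put

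$$c_s(a,a')=\mathbf 1[s(a)>s(a')]+\tfrac12\mathbf 1[s(a)=s(a')],\qquad A(s,E,P)=\sum_{a,a'}E(a)P(a')\,c_s(a,a').$$

If $P=\pi E+(1-\pi)C$ with $0<\pi<1$, then $A(s,E,P)=(1-\pi)A(s,E,C)+\pi/2$. Differences in $A(\cdot,E,P)$ are therefore $1-\pi$ times differences in the audit AUC $A(\cdot,E,C)$. The *audit regret* $\mathcal R(s)$ is the shortfall from the optimal audit AUC.

The auditor sees the cells $X_1,\dots,X_n$ of $n$ errors, with counts $N=(N_a)$. A *rule* is any randomized map from $N$ to a score $\hat s$. Let $s_0$ be the prior's score, also computed from $N$. A *source* $\omega$ is an exchangeable law for $X_1,\dots,X_{n+1}$. Sources include i.i.d. sampling and sampling without replacement from a fixed set of errors. The rule's gain on the next error and its price are

$$G(\omega)=\mathbb E\sum_{a'}P(a')\{c_{\hat s}(X_{n+1},a')-c_{s_0}(X_{n+1},a')\},\qquad \delta=\sup_\omega\,[-G(\omega)]_+ .$$

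For i.i.d. errors we write $G(E)=\mathbb E\{A(\hat s,E,P)-A(s_0,E,P)\}$. Restricting the supremum to these sources gives $\delta_{\rm iid}\le\delta$. Appendix A contains all proofs.

**Proposition 1 (no improvement is free).** *Let $s_0(a)=N_a/P(a)$ and $\kappa=1/\min_aP(a)$. Every rule satisfies $G(E)\le 2^{\kappa}6^{n+1}\delta_{\rm iid}$ for every $E$.*

**Many cells.** A *design* consists of $\lambda>0$ and finitely many classes $g$. Class $g$ contains $\alpha_gk$ cells, each with pool mass $w_g/k$ and ratio $Q/P=r_g$, where $\alpha_g,w_g>0$. We set $n=\lambda k$ and let $k\to\infty$ along values for which these counts are integers.

A *block* $d=(g,j)$ collects the cells of class $g$ with count $j$, and $d^+=(g,j+1)$. The prior gives block $d$ a fixed score $\sigma(d)$, which increases strictly to infinity in $j$. Examples are $j/w_g$ and its additively smoothed versions.

A target sequence $E_k$ is *regular* if $\theta_a=E_k(a)/P(a)\le1/\pi$ for a fixed $\pi$, and the empirical law of $\theta_a$ in each class converges weakly to a law $\mu_g$ not concentrated at zero. Its limiting block frequencies are

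$$\tau(g,j)=\alpha_g\int e^{-\lambda w_g\theta}\frac{(\lambda w_g\theta)^j}{j!}\,\mu_g(d\theta)>0 .$$

Let $\bar G(E_k)$ be the average of $G$ over all within-class permutations of $E_k$. Averaging removes any advantage from having the target built into the rule. We have $\bar G=G$ if $E_k=Q$, or if the rule treats the cells of each class symmetrically.

**The available gain and the exponent.** For a law $f$ on blocks, define

$$y_d(f)=\frac{(j+1)f(d^+)}{\lambda},\qquad v_d(f)=w_gf(d),\qquad R_f(d)=\frac{y_d(f)}{v_d(f)} .$$

At $f=\tau$ these are a block's limiting error mass, its pool mass and their ratio. Call a strictly positive $f$ *null* if the prior already follows this ratio:

$$\sigma(d)\le\sigma(d')\ \Longrightarrow\ R_f(d)\le R_f(d'). \tag{1}$$

With the sum running over ordered pairs, set

$$\Gamma(y,v)=\sum_{d,d'}(y_dv_{d'}-y_{d'}v_d)_+\{1-c_\sigma(d,d')\},$$

$$\Delta=\Gamma(y(\tau),v(\tau)),\qquad J=\inf_{f\text{ null}}\mathrm{KL}(\tau\|f). \tag{2}$$

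Thus $\Delta$ is the gain from ranking blocks by $R_\tau$. The exponent $J$ is finite, and it is positive exactly when $\Delta$ is (Appendix A.1).

### 3.2 A TWO-CLASS EXAMPLE

Replicate the two-item example of Anonymous (2027). All cells have equal mass, half have ratio $1.6$, half have ratio $0.4$, and $\pi=1/2$. Take $n=k$ and suppose that $E=Q$. Summing the Poisson series gives $J\approx0.166$ and a limiting audit AUC of about $0.676$ for the count prior. The optimum is $0.8$.

By the results below, a rule of price at most $e^{-0.16k}$ reaches $0.8$. No rule of price at most $e^{-0.17k}$ improves on the prior in the limit. If that smaller price is required only for i.i.d. errors, the limiting audit AUC is still at most $0.747$.

### 3.3 ALL OF THE GAIN OR NONE

**Theorem 1 (the price has an exact exponent).** *Fix a design, a prior $\sigma$ and $b>0$.*

*(a) There is a sequence of rules with $\delta\le e^{-bk}$ for every $k$ such that $G(E_k)\to\Delta$ on every regular target with $J>b$.*

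*(b) Every sequence of rules with $\delta\le e^{-bk}$ has $\limsup\bar G(E_k)\le0$ on every regular target with $J<b$.*

*(c) Every sequence of rules, at any price, has $\limsup\bar G(E_k)\le\Delta$ on every regular target.*

The price guarantee in (a) covers every source, regular or not.

**Proof idea.** Each null law yields a source for which the prior is exactly optimal. Under this source, gains on some samples must be offset by losses on others. A nearly closest null law imitates the target with probability about $e^{-Jk}$, which gives (b).

For (a), let $x$ be the observed block frequencies, $f$ the closest null law, and $\hat J=\mathrm{KL}(x\|f)$. The rule leaves the prior with probability roughly $\min\{1,e^{k(t\hat J-b)}\}$, where $t$ is slightly below one. This decision biases the estimates $R_x$, and correcting the bias replaces $x$ by the geometric mixture $x^{1-t}f^t$. Once normalized, that mixture is closer to $x$ than $f$ is, so it cannot be null. Some reordering therefore remains profitable after the correction.

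### 3.4 WHEN HARDNESS DETERMINES THE PRICE

The testing region of $(P,Q)$ is the set of achievable pairs of false- and true-positive rates. It determines the law of $Z=Q(X)/P(X)$ for $X\sim P$ (Reid & Williamson, 2011). Given $Z$, let $S$ be Poisson with mean $\lambda Z$, and let $(Z',S')$ be an independent copy of $(Z,S)$.

**Theorem 2 (hardness sets the price of a faithful audit).** *Let all cells have equal mass and let $\sigma(g,j)=j$. Suppose that $E_k=Q$, with ratios $r_g\in(0,1/\pi]$ not all equal. Then*

$$0<J=I(Z;S)\le\lambda\,\mathrm{KL}(Q\|P). \tag{3}$$

*If $0<b<J$, some sequence of rules has $\delta\le e^{-bk}$ and $\mathbb E\mathcal R(\hat s)\to0$. If $b>J$, every sequence of rules with $G(E')\ge-e^{-bk}$ for all permutations $E'$ of $Q$ satisfies*

$$\liminf_{k\to\infty}\mathbb E\mathcal R(\hat s)\ \ge\ \frac{\mathbb E\{(Z-Z')_+\mathbf 1[S<S']\}}{1-\pi}>0 . \tag{4}$$

Every $E'$ here is an i.i.d. error law with the testing region of $Q$, and is compatible with the same prevalence. By (3), vanishing regret costs at least $\exp\{-n\,\mathrm{KL}(Q\|P)-o(n)\}$. This lower bound rises as the corruption becomes harder to distinguish from the pool.

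**Proof idea.** Under a random permutation of $Q$, overturning a strict comparison of counts loses AUC. A loss below $e^{-Jk}$ therefore confines the rule, in the limit, to breaking ties. The right side of (4) is the regret that remains.

## 4 DISCUSSION AND LIMITATIONS

**Implications.** In this model, a corruption that offers any limiting gain can be used at an exponentially small price. Both $J$ and $\Delta$ depend on the corruption only through its classes. Once labels are available, a reversed corruption with the same level sets is therefore as valuable as a faithful one.

**Limitations.** The rule and the prior score the same cells, the pool is known, and only errors are labelled. Theorems 1 and 2 are asymptotic and leave the boundary $b=J$ undecided. We give no explicit $k$ at which the construction begins to help, so it makes no prediction for small cell maps. Theorem 1(b) uses exchangeable sources. For the i.i.d. price, we determine the exponent only for vanishing regret in the setting of Theorem 2. The exact i.i.d. exponents for unequal masses and for gains from tie-breaking remain open.

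**Conclusion.** Hardness cannot tell an auditor whether a corruption is right. For equal cells and a fixed number of labels per cell, it does determine the exponential rate of the risk required to benefit fully from one that is.

## A COMPLETE PROOFS

Logarithms are natural, $e_a$ is a coordinate vector, and $g(a)$ is the class of cell $a$. For a law $f$ on blocks, $f_g$ is the conditional law of $j$ given $g$.

### A.1 PAIR COMPARISONS AND TYPICAL COUNTS

**Lemma 1 (pair formula).** *Let $y,v$ be nonnegative and summable, and let $c\in[0,1]$ satisfy $c(d,d')+c(d',d)=1$. Then*

$$B(c;y,v):=\sum_{d,d'}y_dv_{d'}(c-c_\sigma)(d,d')\le\Gamma(y,v),$$

*with equality for any ordering by $y_d/v_d$. Moreover, $\Gamma(y,v)=0$ if and only if*

$$\sigma(d)\le\sigma(d')\ \Longrightarrow\ y_dv_{d'}\le y_{d'}v_d. \tag{5}$$

*Proof.* Since $c-c_\sigma$ is antisymmetric, $B=\sum(y_dv_{d'}-y_{d'}v_d)_+(c-c_\sigma)(d,d')$. Ordering by the ratio sets $c=1$ wherever the coefficient is positive. Here a positive number divided by zero is infinite, and indices with $y_d=v_d=0$ may go anywhere. Condition (5) says that every term of $\Gamma$ vanishes. ∎

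The lemma applies equally to individual cells. In particular, the prior is optimal given $N$ whenever $\Pr(X_{n+1}=a\mid N)/P(a)$ is a nondecreasing function of $s_0(a)$.

**Lemma 2 (leave-one-out gain).** *Put $h_a(N)=\mathbb E\sum_{a'}P(a')(c_{\hat s}-c_{s_0})(a,a')$, averaging over the rule's randomness. For a count vector $M$ of total $n+1$, put*

$$\ell(M)=\sum_{a:M_a>0}\frac{M_a}{n+1}\,h_a(M-e_a)\in[-1,1].$$

*Then $G(\omega)=\mathbb E_\omega\ell(M)$ and $\delta=\max_M[-\ell(M)]_+$.*

*Proof.* Given the counts $M$ of all $n+1$ errors, exchangeability gives $X_{n+1}=a$ with probability $M_a/(n+1)$. Any fixed $M$, listed in uniformly random order, is itself a source. ∎

For a regular target, let $\nu$ be the source that applies a uniform within-class permutation to $E_k$ and then samples independently. Thus $G(\nu)=\bar G(E_k)$. Let $x_d(N)$ be the fraction of cells in block $d$, and let $O(N)$ be the orbit of $N$ under within-class permutations.

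**Lemma 3 (typical counts).** *Under $\nu$, the following hold in probability. Parts (i), (iii) and (iv) also hold with $M$ in place of $N$.*

*(i) $x_d(N)\to\tau(d)$ for each $d$.*

*(ii) $Y_d:=\Pr(X_{n+1}\text{ lies in block }d\mid N)\to y_d(\tau)$ for each $d$.*

*(iii) $k^{-1}\log|O(N)|\ge-\sum_{g,j}\tau(g,j)\log\tau_g(j)-o_P(1)$, and this sum is finite.*

*(iv) For null $f$, $k^{-1}\sum_a\log f_{g(a)}(N_a)\to\sum_{g,j}\tau(g,j)\log f_g(j)>-\infty$.*

*Proof.* Condition on the permutation. All cell probabilities are $O(1/k)$. By Poisson approximation, any two counts are uniformly within total variation $O(1/k)$ of independent Poisson variables with means $\lambda w_{g(a)}\theta_a$. Hence $x_d(N)$ and the error mass $k^{-1}\sum_{a\text{ in }d}w_g\theta_a$ have vanishing variances. Their means tend to $\tau(d)$ and $y_d(\tau)$, the latter because $u\,\mathrm{Poi}(j;u)=(j+1)\mathrm{Poi}(j+1;u)$. This proves (i). The error mass is bounded, so it converges in $L^1$. So does its conditional expectation given $N$, which proves (ii).

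For (iii), cap all counts at $m$, which can only shrink the orbit. A type on $m+1$ symbols, with length $l$ and entropy $H$, contains at least $(l+1)^{-m-1}e^{lH}$ sequences (Cover & Thomas, 2006, Theorem 11.1.3). Apply this in each class, use (i), and let $m\to\infty$. Each $\tau_g$ has finite mean and hence finite entropy.

For (iv), (1) gives $R_f(g,j)\ge R_f(g,0)>0$. Thus $f_g(j)\ge f_g(0)u^j/j!$ for some $u>0$, and $|\log f_g(j)|=O(1+j^2)$. The counts have uniformly bounded fourth moments. Counts above $m$ therefore contribute $O(m^{-2})$ in expected absolute value, and (i) handles the rest. ∎

**Properties of $J$.** The recursion $R_f=2+\arctan\sigma$ defines a summable positive $f$, which is null after normalization. Lemma 3(iv) then gives $J<\infty$. By Lemma 1, $\Delta=0$ exactly when $\tau$ is null, in which case $J=0$. Conversely, if $J=0$, Pinsker's inequality gives null laws converging pointwise to $\tau$, so $\tau$ is null.

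### A.2 PROOF OF PROPOSITION 1

Let $W$ be Dirichlet with parameters $\kappa P(a)\ge1$, and sample errors independently from $W$. The predictive ratio is

$$\Pr(X_{n+1}=a\mid N)/P(a)=\{s_0(a)+\kappa\}/(n+\kappa).$$

The prior is therefore optimal, and $\mathbb EG(W)\le0$. It follows that $G+\delta_{\rm iid}$ is a nonnegative polynomial on the simplex, of degree at most $n+1$ and Dirichlet mean at most $\delta_{\rm iid}$.

Fix $E$ and let $W_t=(1-t)E+tW$. The Dirichlet density is a product of nonnegative powers of total degree $\kappa-k$, and $W\le W_t/t$ coordinatewise. Including the Jacobian $t^{1-k}$, the density of $W_t$ is at most $t^{1-\kappa}$ times that of $W$. Hence the polynomial $\varphi(t)=\mathbb EG(W_t)+\delta_{\rm iid}$ lies in $[0,2^\kappa\delta_{\rm iid}]$ for $t\in[\frac12,1]$.

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ is bounded by $T_m(3)\le6^m$ at $-3$. Rescaling gives $G(E)\le\varphi(0)\le2^\kappa6^{n+1}\delta_{\rm iid}$. ∎

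### A.3 THE LIMITS IN THEOREM 1

**Part (b).** Choose a null $f$ and a number $b'$ with $\mathrm{KL}(\tau\|f)<b'<b$. Draw independent counts $M_a\sim f_{g(a)}$, condition on their total being $n+1$, and list the errors in random order. For this source $\omega$,

$$\Pr(X_{n+1}=a\mid N)\ \propto\ (N_a+1)\frac{f_{g(a)}(N_a+1)}{f_{g(a)}(N_a)}\ \propto\ P(a)R_f(g(a),N_a).$$

By (1) the prior is optimal, so $\mathbb E_\omega\ell\le0$. Since $\ell\ge-\delta$, we obtain $\mathbb E_\omega\ell_+\le\delta$.

Conditioning gives $\omega(M)\ge\prod_af_{g(a)}(M_a)$, and symmetry gives $\nu(M)\le1/|O(M)|$. By Lemma 3(iii)–(iv) and the chain rule, under $\nu$,

$$\frac1k\log\frac{\nu(M)}{\omega(M)}\le\sum_g\alpha_g\mathrm{KL}(\tau_g\|f_g)+o_P(1)\le\mathrm{KL}(\tau\|f)+o_P(1).$$

Thus $\nu(M)\le e^{b'k}\omega(M)$ outside a set of vanishing $\nu$-probability, and

$$\bar G(E_k)=\mathbb E_\nu\ell\le o(1)+e^{b'k}\,\mathbb E_\omega\ell_+\le o(1)+e^{(b'-b)k}\to0. \qquad ∎$$

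**Part (c).** Under $\nu$, the predictive law given $N$ is uniform within each block, as is $P$. Let $V_d=w_gx_d(N)$, and let $c(d,d')$ be the rule's mean comparison credit between cells of the two blocks. The conditional gain is $B(c;Y,V)\le\Gamma(Y,V)$.

The vectors $Y,V,y(\tau),v(\tau)$ all sum to one. The coordinatewise limits of Lemma 3 therefore hold in $\ell^1$, in probability. Since $\Gamma$ is bounded and $\ell^1$-Lipschitz on probability vectors,

$$\bar G(E_k)\le\mathbb E\,\Gamma(Y,V)\to\Delta. \qquad ∎ \tag{6}$$

### A.4 THE CONSTRUCTION IN THEOREM 1

**Truncation.** Fix an integer $i\ge3$ for which the finite set $D=\{d:\sigma(d)\le i\}$ is nonempty, and put $\varepsilon=1/i$. Keep the blocks $d$ and $d^+$ for $d\in D$, and merge all others into one symbol. Let $m$ be the number of symbols and $\mathcal X$ their probability simplex. We now regard $x(N)$ as a point of $\mathcal X$.

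Write $B_D$ and $\Gamma_D$ for the sums restricted to $D$. Define

$$\mathcal N_i=\{f\in\mathcal X:\Gamma_D(y(f),v(f))=0\}.$$

This set is compact, and it contains the point mass at the merged symbol.

**Lemma 4 (smooth evidence).** *There is a smooth function $F=F_i$ on a neighbourhood of $\mathcal X$ such that, for all $x\in\mathcal X$ and $f\in\mathcal N_i$,*

$$F(x)\le\mathrm{KL}(x\|f)+\varepsilon^2,\qquad \sum_dx_d\,\partial_dF(x)\le F(x)+\varepsilon^2,\qquad \sum_dx_de^{-\partial_dF(x)}\le e^{\varepsilon^2}. \tag{7}$$

*If $i\to\infty$ along any sequence and $x^i_d\to\tau(d)$ for every block, where $\tau$ comes from a regular target, then $\liminf F_i(x^i)\ge J$.*

*Proof.* Choose $0<\gamma\le\varepsilon^2/m$ with $m\gamma\log(1+1/\gamma)\le\varepsilon^2/2$. Put

$$K_f(x)=\sum_d\Big\{(x_d+\gamma)\log\frac{x_d+\gamma}{f_d+\gamma}-x_d+f_d\Big\},\qquad \partial_dK_f(x)=\log\frac{x_d+\gamma}{f_d+\gamma}.$$

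Every summand is nonnegative. For $x\in\mathcal X$, the log-sum inequality gives $K_f(x)\le\mathrm{KL}(x\|f)$. The formula for the derivative gives

$$\sum_dx_d\,\partial_dK_f=K_f-\gamma\sum_d\partial_dK_f\le K_f+\frac{\varepsilon^2}2,\qquad \sum_dx_de^{-\partial_dK_f}\le1+m\gamma\le e^{\varepsilon^2}. \tag{8}$$

By uniform continuity, some finite $\mathcal S\subset\mathcal N_i$ satisfies $\min_{\mathcal S}K_f\le\min_{\mathcal N_i}K_f+\varepsilon^2$ throughout $\mathcal X$. Take $\beta>2\varepsilon^{-2}\log|\mathcal S|$ and define

$$F=-\beta^{-1}\log\sum_{f\in\mathcal S}e^{-\beta K_f}.$$

Then $\min_{\mathcal S}K_f-\varepsilon^2/2\le F\le\min_{\mathcal S}K_f$, which proves the first inequality in (7). The weights $q_f=e^{\beta(F-K_f)}$ sum to one and satisfy

$$\nabla F=\sum_fq_f\nabla K_f,\qquad \sum_fq_fK_f=F-\beta^{-1}\sum_fq_f\log q_f\le F+\varepsilon^2/2.$$

Averaging (8) proves the second inequality. Convexity of the exponential proves the third.

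For the last claim, pick $f^i\in\mathcal N_i$ with $F_i(x^i)\ge K_{f^i}(x^i)-\varepsilon^2/2$. Pass to a subsequence that realizes the lower limit and on which $f^i_d\to f_d$ for every block. Since $\gamma\to0$, Fatou's lemma gives

$$\liminf F_i(x^i)\ge\sum_d\Big\{\tau(d)\log\frac{\tau(d)}{f_d}-\tau(d)+f_d\Big\}.$$

If some $f_d=0$, the sum is infinite. Otherwise let $z=\sum_df_d\in(0,1]$. The inequalities (5) pass to the limit, so $f/z$ is null. The sum equals $\mathrm{KL}(\tau\|f/z)+z-1-\log z\ge J$. ∎

**Lemma 5 (a gain survives selection).** *For $x\in\mathcal X$ and $0\le t\le1-\varepsilon$, put*

$$y^t_d=y_d(x)\exp\{t\,\partial_dF(x)-t\,\partial_{d^+}F(x)\},\qquad d\in D.$$

*If $F(x)>3\varepsilon$, then $\Gamma_D(y^t,v(x))>0$.*

*Proof.* Define $\tilde x\in\mathcal X$ by $\tilde x_d=x_de^{-t\partial_dF(x)}/z$, with normalizer $z$. Jensen's inequality and (7) give $\log z\le t\varepsilon^2$. For each $d\in D$,

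$$\big(y^t_d,\ v_d(x)\big)=z\,e^{t\partial_dF(x)}\,\big(y_d(\tilde x),\ v_d(\tilde x)\big).$$

Multiplying both masses of a block by one positive factor does not affect (5). So if $\Gamma_D(y^t,v(x))=0$, then $\tilde x\in\mathcal N_i$. In that case (7) yields

$$F(x)-\varepsilon^2\le\mathrm{KL}(x\|\tilde x)=t\sum_dx_d\,\partial_dF(x)+\log z\le t\{F(x)+2\varepsilon^2\}.$$

Hence $(1-t)F(x)\le3\varepsilon^2$, which forces $F(x)\le3\varepsilon$. ∎

**The rule at level $i$.** Set $b_i=(b+3\varepsilon)/(1-\varepsilon)$. Because $(1-\varepsilon)(b_i-3\varepsilon)>b$, there is a continuously differentiable $\psi$ with

$$0\le\psi'\le1-\varepsilon,\qquad \psi(3\varepsilon)<-b,\qquad \psi=0\text{ on }[b_i,\infty).$$

Put $\Phi=\psi\circ F\le0$ and

$$\hat y_d(x)=y_d(x)\,e^{\partial_d\Phi(x)-\partial_{d^+}\Phi(x)},\qquad \hat\Gamma(x)=\Gamma_D(\hat y(x),v(x))\ge0 .$$

On the compact set $\{x\in\mathcal X:\Phi(x)\ge-b\}$ we have $F>3\varepsilon$. Lemma 5, with $t=\psi'(F(x))$, shows that the continuous function $\hat\Gamma$ is positive there. Choose $\zeta\in(0,\varepsilon]$ such that $\hat\Gamma\ge2\zeta$ on this set.

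For each strict ordering $o$ of $D$, let $p_o(x)\propto\exp\{\beta'B_D(c_o;\hat y(x),v(x))\}$, where $\beta'>\zeta^{-1}\log(|D|!)$. These probabilities are continuous in $x$. Their entropy is at most $\log(|D|!)$, so Lemma 1 gives

$$\sum_op_o(x)B_D(c_o;\hat y(x),v(x))\ge\hat\Gamma(x)-\zeta. \tag{9}$$

Given $N$, the rule computes $x=x(N)$. With probability $1-e^{k\Phi(x)}$ it returns the prior. Otherwise it draws $o\sim p(x)$ and reorders the blocks of $D$ by $o$. Cells in one block stay tied, and all blocks outside $D$ keep their places above $D$.

**Its price.** A cell whose block is outside $D$ has $h_a(N)=0$. A cell in block $d\in D$ has $h_a(N)=e^{k\Phi(x)}u_d(x)$, where

$$u_d(x)=\sum_op_o(x)\sum_{d'\in D}v_{d'}(x)\,(c_o-c_\sigma)(d,d').$$

Now take any $M$ of total $n+1$, and let $x=x(M)$. Block $d^+$ contains $kx_{d^+}$ cells, each with $j+1$ errors. Removing one of these errors changes the frequencies to $x^{(d)}=x+(e_d-e_{d^+})/k$. Omitting terms with $x_{d^+}=0$, we get

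$$\ell(M)=\frac n{n+1}\sum_{d\in D}y_d(x)\,e^{k\Phi(x^{(d)})}\,u_d(x^{(d)}).$$

The functions $\nabla\Phi$ and $u_d$ do not depend on $k$, and they are bounded and uniformly continuous on $\mathcal X$. The mean value theorem therefore gives, uniformly in $M$,

$$\ell(M)=e^{k\Phi(x)}\Big\{\sum_{d\in D}\hat y_d(x)u_d(x)+o(1)\Big\}.$$

The sum in braces is the left side of (9). Hence there is $k_i$ such that, for all $k\ge k_i$ and all $M$,

$$\ell(M)\ge e^{k\Phi(x)}\{\hat\Gamma(x)-2\zeta\}. \tag{10}$$

If $\Phi(x)\ge-b$, the right side is nonnegative. Otherwise it is at least $-2\zeta e^{-bk}\ge-e^{-bk}$. By Lemma 2, $\delta\le e^{-bk}$.

**Its gain.** Take the $k_i$ strictly increasing. At size $k$, use the largest level $i$ with $k_i\le k$, and return the prior if there is none. This sequence has the required price, does not depend on the target, and has $i\to\infty$.

Consider a regular target with $J>b$. Since $b_i\to b$, Lemmas 3(i) and 4 give $F_i(x(M))>b_i$ with probability tending to one. On this event $\Phi$ and $\nabla\Phi$ vanish at $x=x(M)$, so (10) gives

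$$\ell(M)\ge\Gamma_D(y(x),v(x))-2/i.$$

The terms of $\Gamma_D$ are nonnegative. Each term of $\Delta$ is eventually represented among them and is the limit in probability of its counterpart. As $|\ell|\le1$, it follows that $\liminf\bar G(E_k)\ge\Delta$. The rule is symmetric within classes, so $G=\bar G$, and part (c) gives $G(E_k)\to\Delta$. ∎

### A.5 PROOF OF THEOREM 2

**The exponent.** With $w_g=1$ and $\sigma(g,j)=j$, condition (1) makes $R_f(g,j)$ independent of $g$. These ratios determine $f_g$, so all classes share one conditional law $\bar f$. Let $\bar\tau$ be the law of $S$. Then

$$\mathrm{KL}(\tau\|f)\ge\sum_g\alpha_g\mathrm{KL}(\tau_g\|\bar f)=I(Z;S)+\mathrm{KL}(\bar\tau\|\bar f).$$

The choice $f(g,j)=\alpha_g\bar\tau(j)$ has divergence exactly $I(Z;S)$. Its ratios are

$$\bar R(j)=\frac{\mathbb E[Z^{j+1}e^{-\lambda Z}]}{\mathbb E[Z^je^{-\lambda Z}]}.$$

They increase strictly, by Cauchy–Schwarz, because $Z$ is positive and nonconstant. So this $f$ is null and $J=I(Z;S)>0$. Taking $\bar f=\mathrm{Poi}(\lambda)$ in the displayed identity gives $I(Z;S)\le\lambda\,\mathbb E[Z\log Z]$, which proves (3).

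**Attainment.** When $E_k=Q$, we have $Y_d=r_gV_d$. The optimal score $Q/P$ therefore has gain $\mathbb E\,\Gamma(Y,V)$, which tends to $\Delta$ by (6). For $b<J$, the rule of Theorem 1(a) has the same limiting gain, so its expected regret vanishes.

**The lower bound.** Here $\nu$ is i.i.d. sampling from $Q$. Let $\omega$ first permute all $k$ cells uniformly and then sample independently. The hypothesis gives $G(\omega)\ge-e^{-bk}$.

By symmetry, the predictive mass of cell $a$ under $\omega$ is $U_{N_a}/k$, where each $U_j$ is a symmetric function of $N$. Moreover $U_j\ge U_{j'}$ whenever $j>j'$ both occur. To see this, pair each permutation with the one that exchanges the ratios $\theta,\theta'$ of two cells with those counts, and use

$$(\theta-\theta')\{\theta^{j}(\theta')^{j'}-\theta^{j'}(\theta')^{j}\}\ge0 .$$

For $j>j'$, measure the rule's departures from the count order by

$$L_{jj'}(N)=k^{-2}\sum_{a:N_a=j}\ \sum_{a':N_{a'}=j'}\mathbb E\{1-c_{\hat s}(a,a')\mid N\}.$$

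Pairs with equal counts contribute nothing to the conditional gain. Omitting counts that do not occur, the pair formula gives

$$\mathbb E_\omega\sum_{j>j'}(U_j-U_{j'})L_{jj'}(N)=-G(\omega)\le e^{-bk}, \tag{11}$$

and every summand is nonnegative.

We transfer (11) to $\nu$ in two steps. First, Lemma 3(i)–(ii), with all cells treated as one class, gives $U_j\to\bar R(j)$ in probability under $\omega$. The same holds under $\nu$, because symmetric functions of $N$ have the same law under both sources.

Second, let $O^*(N)$ be the orbit of $N$ under all permutations. The value $\omega(N)$ is the average of $\nu$ over $O^*(N)$, and $\nu$ is constant on $O(N)$. Hence $\nu(N)/\omega(N)\le|O^*(N)|/|O(N)|$. Also $|O^*(N)|\le1/\prod_a\bar\tau(N_a)$, because the product law $\bar\tau^{\otimes k}$ is constant on $O^*(N)$. Lemma 3(iii)–(iv) now gives, under $\nu$,

$$k^{-1}\log\{\nu(N)/\omega(N)\}\le H(S)-H(S\mid Z)+o_P(1)=J+o_P(1).$$

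Fix $J<b'<b$ and $j>j'$, and put $\xi=\{\bar R(j)-\bar R(j')\}/2>0$. With $\nu$-probability tending to one, both $U_j-U_{j'}\ge\xi$ and $\nu(N)\le e^{b'k}\omega(N)$ hold. By (11),

$$\mathbb E_\nu L_{jj'}\le o(1)+\xi^{-1}e^{(b'-b)k}\to0 .$$

At most a fraction $\lambda/m$ of the cells have counts above $m$, so also $\mathbb E_\nu\sum_{j>j'}L_{jj'}\to0$.

Finally, write $r_a=r_{g(a)}\le1/\pi$. The pair formula gives

$$
\begin{aligned}
(1-\pi)\,\mathbb E_\nu\mathcal R(\hat s)&=\mathbb E_\nu\,k^{-2}\sum_{a,a'}(r_a-r_{a'})_+\,c_{\hat s}(a',a)\\
&\ge\mathbb E_\nu\,k^{-2}\sum_{a,a'}(r_a-r_{a'})_+\mathbf 1[N_a<N_{a'}]-\pi^{-1}\,\mathbb E_\nu\sum_{j>j'}L_{jj'} .
\end{aligned}
$$

By Poisson approximation, the first term tends to $\mathbb E\{(Z-Z')_+\mathbf 1[S<S']\}$. This limit is positive because $Z$ takes at least two positive values, which proves (4). ∎
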